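\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}

\title{Query Barter Markets:\\ Power Laws and a Fourth-Root Bound for Strong Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rasouli and Jordan showed that swapping whole datasets has a strongly stable outcome when agents agree on the ranking of datasets and complementarities are limited. We ask what becomes of stability when agents swap \emph{queries}, so that every pair also negotiates an exchange rate. In our model each dataset has a smooth, strictly concave, sublinear \emph{learning curve}, the same for all recipients, which converts queries into information. An agent's utility is concave in the total information it receives, and its cost is convex in the total number of queries it answers. We characterize the classes of learning curves that guarantee a strongly stable outcome for all numbers of agents, data qualities and utilities. The criterion is a single inequality. It holds for power laws with a common exponent, and it forces all curves to lie within a constant factor of such power laws. For arbitrary learning curves and $N$ agents, we show that pairwise Nash bargaining yields an outcome that no coalition can block if the information in its new contracts is divided by $\max\{4,2N^{1/4}\}$. The order $N^{1/4}$ is optimal for every bounded curve with finite initial slope, including the curve of private mean estimation with Gaussian noise. This lower bound also holds for integer numbers of queries. Finally, for power laws we find the exact amount of asymmetry in partner-specific privacy costs under which stability remains guaranteed.
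\end{abstract}

\section{Introduction}

Organizations that hold sensitive records seldom hand them over. More often they let a partner run a limited number of queries, each of which leaks some privacy. When access cannot be sold, the natural payment for a query is another query. The result is a network of bilateral contracts. Such a network can last only if no group of participants would rather cancel some contracts and write others.

As an example, consider hospitals that estimate the same quantity from different patients. A large hospital may answer ten queries from a small one in return for a hundred queries in the other direction. Three hospitals may do better still by routing queries around a triangle, each giving more than it gets on one side and making up for it on the other. But then each would like to cancel the contract on which it loses. The market is stable only if efficient sharing can be arranged without such temptations.

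\citet{RJ} introduced a model of bilateral data sharing in which two agents either swap their whole datasets or do not trade. They proved that a strongly stable outcome exists under two conditions. The \emph{top agent property} says that everyone ranks the datasets in the same way. \emph{Limited complementarity} says that an agent who refuses a partner also refuses any group of weaker ones. In their Section~6 they sketch, without proof, an extension to contracts that specify a number of queries in each direction. This extension contains an object that the all-or-nothing model lacks: the \emph{learning curve} $g$, where $g(x)$ is the information obtained from $x$ queries to one dataset. We ask which learning curves make barter stable, and how unstable the other curves can be.

We keep the premise that agents agree about the data. A dataset has one smooth, strictly concave, sublinear learning curve, whoever queries it. Information from different partners adds up, utilities are concave in information, and costs are convex in queries answered. Queries are divisible unless we say otherwise.

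Our first problem is exact stability. Fix a class of curves, and let each agent's curve be a multiple of a curve in the class. We prove (Theorem~\ref{thm:exact}) that every such market has a strongly stable outcome if and only if there is a $\gamma>0$ with
\[
x\,g'(x)^{1+\gamma}\le g(z)\,g'(z)^{\gamma}\qquad\text{for all $x,z>0$ and all $g$ in the class.}
\]
The power law $x^\alpha$ satisfies this inequality with $\alpha=\gamma/(1+\gamma)$, and every solution is within a factor $\alpha^{\alpha-1}$ of a multiple of $x^\alpha$. Thus a requirement about coalitions singles out approximate scaling laws. Stability is guaranteed for $x^{1/2}$ and for $x^{1/3}$, but not for markets that mix the two. Nor is it guaranteed for $x/(1+x)$, the curve of mean estimation under the Gaussian mechanism.

Our second problem is the size of the failure. Call an outcome $\rho$-stable if no coalition can block it when newly written contracts deliver only a fraction $1/\rho$ of their information. One may read $\rho$ as the advantage in data quality that an intermediary needs over side deals in order to hold the market together. We prove that every market with $N$ agents has a $\max\{4,2N^{1/4}\}$-stable outcome, even if all its learning curves are different (Theorem~\ref{thm:upper}). Each pair simply signs its Nash bargaining contract at the agents' marginal rates of substitution. The proof runs a random walk on a blocking coalition and uses the equality of the walk's forward and backward entropies. We also prove that the order $N^{1/4}$ cannot be improved by any choice of outcome, for any bounded curve with finite initial slope (Theorem~\ref{thm:lower}). That construction has additive utilities and a common ranking, and it works with integer queries. So these properties do not suffice for the extension sketched by Rasouli and Jordan.

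Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} sets up the game and reduces it to linear utilities. Sections~\ref{sec:exact} and~\ref{sec:approx} treat exact and approximate stability. Section~\ref{sec:ext} lets privacy costs depend on the partner, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:lit}

Our results touch three literatures, which we take in turn.

\underline{Data exchange without money:} The closest paper is \citet{RJ}. From it we take the stability notion, the split of payoffs into a utility and a cost, and the idea of trading queries. Most later work on divisible data concerns the core, where a deviating coalition loses all trade with outsiders. \citet{Song} prove that the core is nonempty under concave payoffs and convex costs, and that finding a core exchange is PPAD-hard. \citet{Bhaskara}, \citet{Akrami} and \citet{AC} combine core stability with a balance between each agent's total contribution and total benefit. \citet{Tang} study exact and approximate cores among competing firms. Strong stability is more demanding, because deviators keep whichever contracts with outsiders they like. Our results show that concavity does not suffice for it, and they identify what must be added.

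Other papers fix the terms of trade. \citet{HPY} require equal quantities in both directions and study incentives to collect data. \citet{YK} design protocols for pairwise swaps of replicable goods among competitors. \citet{Bassily} study cooperatives whose members choose their privacy levels. We know of no earlier characterization or tight approximation bound for strong stability of data barter with negotiated exchange rates.

\underline{Stable networks:} Strong stability is due to \citet{DM} and \citet{JvdN}. We use the latter version, in which one strict gain is enough to block. \citet{Baumann} studies weighted links in a model where partners invest in a joint relationship. Applying the solution of \citet{Nash} to every link at once is in the spirit of \citet{HW}. Our contribution there is the guarantee against large coalitions and its optimality.

\underline{Bilateral and multilateral trade:} The limits of pairwise trade without money are a classical theme \citep{Feldman,OS}. In gravity models of international trade, constant elasticities and quasi-symmetric frictions give flows of product form, and these flows balance on every link \citep{AAT}. The sufficiency half of Theorem~\ref{thm:exact} uses the same product-form idea. The necessity half shows that nothing far from constant elasticity can replace it in our game. Its last step separates two functions by a line, as in the sandwich theorem of \citet{NW}; we prove the version that we need.

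\section{Sharing by Queries: The Barter Game}\label{sec:model}

We first define the game, and then prove two lemmas that are used throughout.

\subsection{Model}

There are $N\ge2$ agents. An \emph{outcome} is an array $x=(x_{ij})_{i\ne j}$ of nonnegative reals, where $x_{ij}$ is the number of queries that $i$ answers for $j$. The \emph{contract} of the pair $\{i,j\}$ is $(x_{ij},x_{ji})$.

\begin{definition}[Learning Curve]
A \emph{curve} is a continuous function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ whose derivative on $(0,\infty)$ is continuous, positive and strictly decreasing, and tends to $0$ at infinity. We allow $g'(0)=\infty$.
\end{definition}

\begin{assumption}[Utility Structure]\label{ass:util}
Agent $i$ has a curve $g_i$ and the payoff
\[
V_i(x)=U_i(y_i)-C_i(\ell_i),\qquad y_i=\sum_{j\ne i}g_j(x_{ji}),\qquad \ell_i=\sum_{j\ne i}x_{ij}.
\]
Here $U_i$ is concave, $C_i$ is convex, and both have continuous, finite, positive derivatives on $[0,\infty)$.
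\end{assumption}

A \emph{market} is a list $(g_i,U_i,C_i)_{i\le N}$ that satisfies Assumption~\ref{ass:util}.

\begin{example}[Gaussian Mechanism]\label{ex:gauss}
Agent $i$ holds $d_i$ independent samples from a common distribution on $[0,1]$ with variance $\sigma^2$. A query returns the sample mean plus Gaussian noise of variance $\nu^2/d_i^2$. Under zero-concentrated differential privacy each query costs $1/(2\nu^2)$, and these costs add \citep{BS}. The average of $x$ answers has variance $\sigma^2/d_i+\nu^2/(xd_i^2)$. Its precision is therefore
\[
g_i(x)=\frac{d_i}{\sigma^2}\cdot\frac{x}{x+\nu^2/(\sigma^2d_i)}.
\]
Precisions from different datasets add under inverse-variance weighting. After a change in the unit of $i$'s queries, which is absorbed by $C_i$, this curve is a multiple of $x/(1+x)$.
\end{example}

\begin{definition}[Stable and $\rho$-Stable Outcomes]
A \emph{deviation} from $x$ consists of a coalition $T$, a set $R$ of pairs that each meet $T$, and a new contract $(x'_{ij},x'_{ji})$ for each pair in $R$. The new contract must be $(0,0)$ unless both agents are in $T$. Pairs outside $R$ keep their contracts.

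Given $\rho\ge1$, evaluate payoffs after the deviation with $g_i(x'_{ij})/\rho$ in place of $g_i(x'_{ij})$ on the pairs in $R$. Costs and retained contracts are not discounted. The deviation \emph{$\rho$-blocks} $x$ if no member of $T$ loses and some member gains. An outcome is \emph{$\rho$-stable} if no deviation $\rho$-blocks it. For $\rho=1$ we say \emph{blocks} and \emph{stable}; this is strong stability.
\end{definition}

\begin{remark}\label{rem:RJ}
Suppose that $g_i=a_ig$ with $a_1>\dots>a_N$, and allow only the contracts $(0,0)$ and $(1,1)$. The top agent property then holds. So does limited complementarity: $k$ partners no better than $i$ add at most $k$ times the utility of $i$ and at least $k$ times the cost. Proposition~3.1 of \citet{RJ} therefore gives a stable outcome for every $g$. The restrictions on $g$ found below come from the freedom to choose quantities.
\end{remark}

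\subsection{Reduction to linear markets}

The \emph{linear market} with rates $m\in(0,\infty)^N$ has payoffs $y_i-m_i\ell_i=\sum_{j\ne i}s_{ij}$, where
\[
s_{ij}=g_j(x_{ji})-m_ix_{ij}
\]
is the \emph{surplus} of $i$ on its contract with $j$. A contract is \emph{acceptable} if both of its surpluses are nonnegative, and an outcome is acceptable if all its contracts are. In a linear market every $\rho$-stable outcome is acceptable, since an agent can cancel a contract alone. The gain of $j\in T$ from a deviation is
\begin{equation}\label{eq:gain}
\Delta_j=\sum_{i:\{i,j\}\in R}\Big(\frac{g_i(x'_{ij})}{\rho}-m_jx'_{ji}-s_{ji}\Big).
\end{equation}
An acceptable contract satisfies
\begin{equation}\label{eq:bounded}
m_ix_{ij}+m_jx_{ji}\le g_i(x_{ij})+g_j(x_{ji}).
\end{equation}
Since $g_i(t)/t\to0$ as $t\to\infty$, acceptable contracts are uniformly bounded when the rates are bounded away from zero.

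\begin{lemma}[Linearization]\label{lem:fix}
Fix a market. Let $m\mapsto X(m)$ be a continuous map from $(0,\infty)^N$ to outcomes such that $X(m)$ is acceptable at rates $m$. Then there is an $m^*$ with the following property. For every $\rho\ge1$, a deviation that $\rho$-blocks $X(m^*)$ in the given market also $\rho$-blocks it in the linear market with the same curves and rates $m^*$.
\end{lemma}

\begin{proof}
Let $M_i(x)=C_i'(\ell_i)/U_i'(y_i)$. This function is continuous and at least $\underline m=\min_k C_k'(0)/U_k'(0)>0$. By \eqref{eq:bounded}, the outcomes $X(m)$ with $m\in[\underline m,\infty)^N$ lie in a compact set, on which every $M_i$ is at most some $\overline m$. Brouwer's theorem on $[\underline m,\overline m]^N$ gives $m^*=M(X(m^*))$. By concavity of $U_j$ and convexity of $C_j$, the true gain of $j$ from any deviation at $X(m^*)$ is at most $U_j'(y_j)\Delta_j$, with $\Delta_j$ computed at rates $m^*$. So a weak gain implies $\Delta_j\ge0$, and a strict gain implies $\Delta_j>0$.
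\end{proof}

For weights $\lambda\in(0,\infty)^N$, define the outcome $x^\lambda$ by
\begin{equation}\label{eq:xl}
x^\lambda_{ij}=\arg\max_{t\ge0}\ \big(\lambda_jg_i(t)-\lambda_im_it\big).
\end{equation}
The maximizer exists, is unique, and is a nondecreasing function of $\lambda_j/\lambda_i$. Hence $s_{ij}(x^\lambda)$ is a nonincreasing function of $\lambda_j/\lambda_i$.

\begin{lemma}[Stability in Linear Markets]\label{lem:lin}
Consider a linear market.
\begin{enumerate}
\item[(a)] An outcome is stable if and only if it is acceptable and equals $x^\lambda$ for some $\lambda\in(0,\infty)^N$.
\item[(b)] Suppose that for some $\lambda$ and some cycle $i_1,\dots,i_k,i_{k+1}=i_1$ we have $s_{i_ti_{t+1}}(x^\lambda)<0$ for all $t\le k$. Then there is no stable outcome.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A stable outcome is acceptable and Pareto optimal. Payoffs are concave, so by the supporting hyperplane theorem the outcome maximizes
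\[
\sum_i\lambda_iV_i=\sum_{i\ne j}\big(\lambda_jg_i(x_{ij})-\lambda_im_ix_{ij}\big)
\]
for some nonzero $\lambda\ge0$. If $\lambda_i=0<\lambda_j$, the $(i,j)$ term has no maximizer. So all weights are positive and the outcome is $x^\lambda$.

Conversely, let $x^\lambda$ be acceptable, take a deviation, and split $\sum_{j\in T}\lambda_j\Delta_j$ over the pairs in $R$. A pair inside $T$ contributes at most $0$ by \eqref{eq:xl}. A pair with $j\in T$ and $i\notin T$ contributes $-\lambda_js_{ji}\le0$. The sum is nonpositive, so the deviation does not block.

(b) If $x^{\lambda'}$ were acceptable, monotonicity would give $\lambda'_{i_{t+1}}/\lambda'_{i_t}<\lambda_{i_{t+1}}/\lambda_{i_t}$ for every $t$. The product of these inequalities reads $1<1$.
\end{proof}

\section{Exact Stability: Power Laws}\label{sec:exact}

\subsection{Model}

We fix the shapes that learning curves may have and leave everything else free.

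\begin{definition}
Let $\cG$ be a nonempty class of curves. A \emph{$\cG$-market} is a market, with any number of agents, in which each $g_i$ equals a \emph{quality} $a_i>0$ times a member of $\cG$.
\end{definition}

When $\cG$ has one member, all agents rank the datasets by quality, as in Remark~\ref{rem:RJ}.

\subsection{Existence of stable outcomes}

\begin{theorem}\label{thm:exact}
For a nonempty class $\cG$ of curves, the following are equivalent.
\begin{enumerate}
\item[(i)] Every $\cG$-market has a stable outcome.
\item[(ii)] Every linear $\cG$-market has a stable outcome.
\item[(iii)] There is a $\gamma>0$ such that
\begin{equation}\label{eq:crit}
x\,g'(x)^{1+\gamma}\le g(z)\,g'(z)^\gamma\qquad\text{for all } g\in\cG \text{ and } x,z>0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\emph{(iii) implies (i).} Inequality \eqref{eq:crit} is unchanged when $g$ is multiplied by a constant. So each agent has a constant $K_i>0$ that lies between all values of the two sides. Equivalently,
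\begin{equation}\label{eq:sand}
t\,g_i'(t)\le K_i\,g_i'(t)^{-\gamma}\le g_i(t)\qquad(t>0).
\end{equation}
Letting $t\to0$ shows that $g_i'(0)=\infty$. Thus $g_i'$ is a homeomorphism of $(0,\infty)$ onto itself. Given rates $m$, put
\begin{equation}\label{eq:weights}
\lambda_i=\big(K_im_i^{-\gamma}\big)^{1/(1+2\gamma)},\qquad X(m)=x^\lambda .
\end{equation}
The entries of $x=X(m)$ solve $g_i'(x_{ij})=\lambda_im_i/\lambda_j$, so $X$ is continuous. By the choice of $\lambda$,
\[
\lambda_jK_i\,g_i'(x_{ij})^{-\gamma}=K_im_i^{-\gamma}\lambda_i^{-\gamma}\lambda_j^{1+\gamma}=(\lambda_i\lambda_j)^{1+\gamma}.
\]
Multiplying \eqref{eq:sand} at $t=x_{ij}$ by $\lambda_j$ therefore gives
\[
\lambda_im_ix_{ij}\le(\lambda_i\lambda_j)^{1+\gamma}\le\lambda_jg_i(x_{ij}).
\]
The middle term is symmetric in $i$ and $j$. The left inequality for $(i,j)$ and the right inequality for $(j,i)$ give $\lambda_im_ix_{ij}\le\lambda_ig_j(x_{ji})$, that is, $s_{ij}\ge0$. By Lemma~\ref{lem:lin}(a), $X(m)$ is stable in the linear market with rates $m$. Lemma~\ref{lem:fix} now gives (i).

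\emph{(ii) implies (iii).} For a triple $\tau=(g,x,z)$ with $g\in\cG$ and $x,z>0$, write
\[
\Phi(\tau)=\log\frac{x\,g'(x)}{g(z)},\qquad \Psi(\tau)=\log\frac{g'(x)}{g'(z)}.
\]
Then \eqref{eq:crit} says that $\Phi+\gamma\Psi\le0$ on all triples. The following lemma turns lists of triples into markets.

\begin{lemma}\label{lem:cycle}
Let $k\ge3$ be odd. If triples $\tau_1,\dots,\tau_k$ satisfy $\sum_i\Psi(\tau_i)=0$ and $\sum_i\Phi(\tau_i)>0$, then some linear $\cG$-market with $k$ agents has no stable outcome.
\end{lemma}

\begin{proof}
Write $\tau_i=(h_i,x_i,z_i)$, with indices modulo $k$. As $k$ is odd, the map $i\mapsto i+2$ is a single cycle. Since $\sum_i\Psi(\tau_i)=0$, we can choose positive weights with
\[
\lambda_{i-1}/\lambda_{i+1}=h_i'(x_i)/h_i'(z_i)\qquad\text{for all } i.
\]
The numbers $x_ih_i'(x_i)/h_{i+1}(z_{i+1})$ have product $\exp\sum_i\Phi(\tau_i)>1$. So we can also choose $b_i>0$ with
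\begin{equation}\label{eq:b}
b_{i+1}\,h_{i+1}(z_{i+1})<b_i\,x_ih_i'(x_i)\qquad\text{for all } i.
\end{equation}
Give agent $i$ the curve $g_i=\lambda_ib_ih_i$ and the rate
\[
m_i=b_i\lambda_{i+1}h_i'(x_i)=b_i\lambda_{i-1}h_i'(z_i).
\]
Then $\lambda_{i+1}g_i'(x_i)=\lambda_im_i=\lambda_{i-1}g_i'(z_i)$, so $x^\lambda_{i,i+1}=x_i$ and $x^\lambda_{i,i-1}=z_i$. By \eqref{eq:b},
\[
s_{i,i+1}(x^\lambda)=\lambda_{i+1}\big(b_{i+1}h_{i+1}(z_{i+1})-b_ix_ih_i'(x_i)\big)<0
\]
for every $i$. Lemma~\ref{lem:lin}(b) applies.
\end{proof}

We return to the theorem and assume (ii). We claim that
\begin{equation}\label{eq:sep}
\frac{\Phi(\tau)}{|\Psi(\tau)|}\le-\frac{\Phi(\tau')}{\Psi(\tau')}\qquad\text{whenever }\Psi(\tau)<0<\Psi(\tau').
\end{equation}
Suppose not. Small changes in the $x$-coordinate of $\tau'$ preserve the violation, and they move $\Psi(\tau')$ over an interval. So we may assume that $|\Psi(\tau)|/\Psi(\tau')=q/p$, where $p$ is an odd and $q$ an even positive integer. Take $p$ copies of $\tau$ and $q$ copies of $\tau'$. This list has odd length at least $3$, and its $\Psi$-values sum to zero. Its $\Phi$-values sum to
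\[
p\,|\Psi(\tau)|\left(\frac{\Phi(\tau)}{|\Psi(\tau)|}+\frac{\Phi(\tau')}{\Psi(\tau')}\right)>0.
\]
Lemma~\ref{lem:cycle} then contradicts (ii). This proves \eqref{eq:sep}.

Let $\gamma$ be the supremum of the left side of \eqref{eq:sep}. It is finite, because every triple with $x<z$ has $\Psi>0$. It is positive, because a triple with $x$ fixed and $z$ small has $\Psi<0<\Phi$. The inequality $\Phi+\gamma\Psi\le0$ holds for $\Psi<0$ by the definition of $\gamma$, and for $\Psi>0$ by \eqref{eq:sep}. If $\Psi=0$, then $x=z$ and $\Phi\le0$ by concavity.
\end{proof}

The criterion lies between two ways of being close to a power law, and the same constant appears in both.

\begin{corollary}\label{cor:power}
For $\alpha\in(0,1)$ let $\beta=\alpha^{\alpha-1}>1$.
\begin{enumerate}
\item[(a)] Suppose that for some $\alpha$, each $g\in\cG$ has a $\kappa>0$ with $\kappa x^{\alpha-1}\le g'(x)\le\beta\kappa x^{\alpha-1}$ for all $x>0$. Then every $\cG$-market has a stable outcome.
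\item[(b)] Suppose that every $\cG$-market has a stable outcome. Then for some $\alpha$, each $g\in\cG$ has a $\kappa>0$ with $\kappa x^\alpha\le g(x)\le\beta\kappa x^\alpha$ for all $x\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Relate the exponents by $\alpha=\gamma/(1+\gamma)$, so that $\beta^{1+\gamma}=1/\alpha$.

(a) We have $g(z)\ge\kappa z^\alpha/\alpha$, and hence $xg'(x)^{1+\gamma}\le\kappa^{1+\gamma}/\alpha\le g(z)g'(z)^\gamma$.

(b) Take $K$ for $g$ as in \eqref{eq:sand}. The left inequality gives $g'(x)\le K^{1-\alpha}x^{\alpha-1}$. The right one gives $(g^{1/\alpha})'\ge K^{1/\gamma}/\alpha$. Integrating both from $0$ yields
\[
\alpha^{-\alpha}K^{1-\alpha}x^\alpha\le g(x)\le\alpha^{-1}K^{1-\alpha}x^\alpha. \qedhere
\]
\end{proof}

\begin{remark}
Under (iii), formula \eqref{eq:weights} gives a stable outcome of a linear market from the constants $K_i$ with $N(N-1)$ inversions of the functions $g_i'$. For nonlinear utilities our proof uses a fixed point, and we do not claim an efficient algorithm.
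\end{remark}

For the Gaussian mechanism, stability already fails with three agents.

\begin{example}[No Stable Outcome under a Common Ranking]
Let $g(x)=x/(1+x)$, with qualities $(12,8,4)$ and rates $(3,32,1)$. For $i\in\{1,3\}$,
\[
4s_{i2}+s_{2i}=32\big(g(x_{2i})-x_{2i}\big)+a_i\big(g(x_{i2})-x_{i2}\big).
\]
This is negative unless $x_{i2}=x_{2i}=0$, so agent $2$ does not trade in a stable outcome $x^\lambda$. Now $x^\lambda_{ij}=0$ exactly when $\lambda_ja_i\le\lambda_im_i$. This forces $\lambda_1=4\lambda_2=\lambda_3$. Then $x^\lambda_{13}=x^\lambda_{31}=1$ and $s_{13}=2-3<0$. By Lemma~\ref{lem:lin}(a), no outcome is stable.
\end{example}

\section{Approximate Stability: Pairwise Bargaining}\label{sec:approx}

We now allow arbitrary curves $g_1,\dots,g_N$ and ask how large $\rho$ must be.

\subsection{The bargaining contract}

Fix rates $m$ and a pair $\{i,j\}$. The \emph{Nash contract} of the pair is the acceptable contract that maximizes $s_{ij}s_{ji}$.

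\begin{lemma}\label{lem:nash}
The Nash contract is unique, Pareto optimal for the pair, and continuous in $m$. If it gives $j$ the surplus $s_{ji}$, then every contract that gives $i$ a nonnegative surplus gives $j$ at most $2s_{ji}$.
\end{lemma}

\begin{proof}
The acceptable contracts form a compact convex set containing $(0,0)$. If this is their only element, all claims other than continuity are immediate. Otherwise take a nonzero acceptable contract. Both of its coordinates are positive, so by strict concavity halving it makes both surpluses positive. The function $\log s_{ij}+\log s_{ji}$ is strictly concave where it is defined. Hence the maximizer is unique and Pareto optimal.

Let another acceptable contract give $j$ the surplus $s'$. Mixing it into the Nash contract with weight $t\in(0,1)$ shows that
\[
(1-t)s_{ij}\big((1-t)s_{ji}+ts'\big)\le s_{ij}s_{ji}.
\]
The terms of first order in $t$ give $s'\le2s_{ji}$. A contract that gives $j$ a negative surplus satisfies this bound trivially.

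For continuity, let $m^n\to m$. The Nash contracts at $m^n$ are bounded by \eqref{eq:bounded}, and any limit point is acceptable at $m$. If only $(0,0)$ is acceptable at $m$, we are done. Otherwise the Nash contract at $m$ has positive surpluses, so it is acceptable at $m^n$ for large $n$. Every limit point then has at least the same product, and equals the Nash contract by uniqueness.
\end{proof}

\subsection{Existence of approximately stable outcomes}

\begin{theorem}\label{thm:upper}
Every market with $N$ agents that satisfies Assumption~\ref{ass:util} has an outcome that is $\rho$-stable for $\rho=\max\{4,2N^{1/4}\}$, and that no coalition of one or two agents blocks.
\end{theorem}

\begin{proof}
Let $X(m)$ give every pair its Nash contract. By Lemmas~\ref{lem:fix} and~\ref{lem:nash}, it suffices to prove both claims for $X(m)$ in the linear market with rates $m$. There, cancelling a contract never helps and each contract is Pareto optimal for its pair. So no coalition of one or two agents blocks.

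Suppose that a deviation $\rho$-blocks $X(m)$, where $\rho\ge4$. We show that $\rho<2N^{1/4}$.

\emph{Step 1: useful arcs.} An \emph{arc} is an ordered pair $e=(i,j)$ with $\{i,j\}\in R$ and $x'_{ij}>0$. Both ends of an arc are in $T$. Its value and cost are the positive numbers
\[
v_e=g_i(x'_{ij}),\qquad c_e=m_ix'_{ij}.
\]
Call $e$ \emph{useful} if $v_e/\rho>s_{ji}$, where $s_{ji}\ge0$ is the surplus of $j$ under the Nash contract with $i$. Let $I_j$ be the total value of the useful arcs into $j$. By \eqref{eq:gain}, every $j\in T$ satisfies
\begin{equation}\label{eq:budget}
0\le\Delta_j\le\frac{I_j}{\rho}-\sum_{e\text{ out of }j}c_e.
\end{equation}
Some member gains strictly, so $J=\{j:I_j>0\}$ is nonempty. By \eqref{eq:budget}, the tail of every arc is in $J$. For a useful arc $e=(i,j)$, define its share of the receiver's information and of the giver's budget by
\[
b_e=\frac{v_e}{I_j},\qquad f_e=\frac{\rho\,c_e}{I_i}.
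\]
From now on only useful arcs are considered. For each $j\in J$,
\begin{equation}\label{eq:shares}
\sum_{e\text{ into }j}b_e=1,\qquad\sum_{e\text{ out of }j}f_e\le1.
\end{equation}

\emph{Step 2: two consecutive arcs.} Let $e=(i,j)$ and $e'=(j,k)$ be useful, where $k=i$ is allowed. Agent $j$ could have offered $i$ the queries that it answers for $k$. Choose $\theta,\theta'\in(0,1]$ with $\max\{\theta,\theta'\}=1$ and $\theta c_e=\theta'v_{e'}$. Consider the undiscounted contract in which $i$ answers $\theta x'_{ij}$ queries for $j$, and $j$ answers $\theta'x'_{jk}$ queries for $i$. By concavity it gives $i$ a surplus of at least $\theta'v_{e'}-\theta c_e=0$, and it gives $j$ at least $\theta v_e-\theta'c_{e'}$. Lemma~\ref{lem:nash} and the usefulness of $e$ yield
\[
\theta-\theta'\,\frac{c_{e'}}{v_e}\le\frac{2s_{ji}}{v_e}<\frac2\rho.
\]
If $\theta'=1$, this gives $\theta/\theta'<c_{e'}/v_e+2/\rho$. If $\theta=1$, it gives $\theta/\theta'<2c_{e'}/v_e$, because $\rho\ge4$. Since $\theta/\theta'=v_{e'}/c_e$, in both cases
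\[
\frac{v_{e'}}{c_e}<2\Big(\frac{c_{e'}}{v_e}+\frac1\rho\Big).
\]
In terms of shares this reads
\begin{equation}\label{eq:local}
\rho^2<2\cdot\frac{I_i}{I_k}\cdot\frac{f_e\,(b_e+f_{e'})}{b_e\,b_{e'}}.
\end{equation}

\emph{Step 3: averaging along a random walk.} Consider the Markov chain on $J$ that moves from $j$ back to $i$ with probability $b_{(i,j)}$. Let $\pi$ be a stationary distribution, and put $\mu_{(i,j)}=\pi_jb_{(i,j)}$. Then $\mu$ is a distribution on arcs under which both head and tail have law $\pi$. On the support of $\mu$, define forward probabilities $p_{(j,k)}=\mu_{(j,k)}/\pi_j$. They sum to $1$ over the arcs out of $j$.

Draw $j$ from $\pi$. Given $j$, independently draw $e=(i,j)$ with probability $b_e$ and $e'=(j,k)$ with probability $p_{e'}$. Both $e$ and $e'$ have law $\mu$, and $i,j,k$ all have law $\pi$. Therefore
\[
\E\log I_i=\E\log I_k,\qquad \E\log f_e=\E\log f_{e'},
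\]
and
\[
\E\log b_e=\E\log b_{e'}=\E\log p_{e'}=\E\log\mu_e-\E\log\pi_j.
\]
Take expected logarithms in \eqref{eq:local} and use these identities to regroup the terms:
\begin{equation}\label{eq:entropy}
2\log\rho<\log2+\E\log\frac{f_{e'}}{p_{e'}}+\E\log\frac{b_e+f_{e'}}{\sqrt{b_e\,p_{e'}}}.
\end{equation}
By \eqref{eq:shares}, $\E[f_{e'}/p_{e'}]\le1$. Conditional on $j$, the expectation of the last ratio in \eqref{eq:entropy} is
\[
\sum_{e,e'}(b_e+f_{e'})\sqrt{b_ep_{e'}}
=\Big(\sum_eb_e^{3/2}\Big)\Big(\sum_{e'}\sqrt{p_{e'}}\Big)
+\Big(\sum_e\sqrt{b_e}\Big)\Big(\sum_{e'}f_{e'}\sqrt{p_{e'}}\Big).
\]
The first and last sums on the right are at most $1$ by \eqref{eq:shares}. The middle two are at most $\sqrt N$ by Cauchy--Schwarz. Jensen's inequality in \eqref{eq:entropy} now gives $2\log\rho<\log2+\log(2\sqrt N)$. Hence $\rho<2N^{1/4}$.
\end{proof}

Near a common power law, the dependence on $N$ disappears.

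\begin{proposition}
Let $\alpha\in(0,1)$ and $\rho\ge1$. If every agent in a market has an $a_i>0$ with $a_ix^\alpha\le g_i(x)\le\rho\,a_ix^\alpha$ for all $x$, then the market has a $\rho$-stable outcome.
\end{proposition}

\begin{proof}
Let $X(m)$ be given by \eqref{eq:weights} for the curves $h_i(x)=a_ix^\alpha$. It is acceptable for the curves $g_i\ge h_i$. Since $g_i/\rho\le h_i\le g_i$, each gain \eqref{eq:gain} is at most the undiscounted gain from the same deviation under the curves $h_i$. So $X(m)$ is $\rho$-stable in the linear market with curves $g_i$, and Lemma~\ref{lem:fix} applies.
\end{proof}

\subsection{A matching lower bound}

Every bounded curve with $g'(0)<\infty$ has a positive multiple that satisfies $g(x)\le\min\{x,1\}$. The Gaussian curve $x/(1+x)$ satisfies this as it stands.

\begin{theorem}\label{thm:lower}
Let $g$ be a curve with $g(x)\le\min\{x,1\}$. Let $r$ be a positive integer and $N\ge2r^4+2$. There is a linear $\{g\}$-market with $N$ agents that has no $\rho$-stable outcome for any $\rho$ with $1\le\rho<g(1)\,r/3$. The same holds if outcomes and deviations are restricted to integer numbers of queries.
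\end{theorem}

\begin{proof}
We use four groups of agents. Any remaining agents are arbitrary and take no part in the deviation.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Group & $\sA$ & $\sB$ & $\sC$ & $\sD$\\
\midrule
Number of agents & $1$ & $1$ & $r^4$ & $r^4$\\
Quality $a_i$ & $r^6$ & $r^5$ & $1$ & $r^3$\\
Rate $m_i$ & $r^6$ & $r$ & $1$ & $r^3$\\
\bottomrule
\end{tabular}
\end{center}
A group's letter also denotes any of its members. Let $x$ be acceptable, as every $\rho$-stable outcome is. We first bound its surpluses. If $a_i=m_i$ and $a_j=m_j$, then $s_{ij}+s_{ji}\le0$, since $g(t)\le t$. So all surpluses between $\sC$ and $\sD$, and between $\sD$ and $\sA$, are zero. Next,
\begin{align*}
s_{\sA\sB}+s_{\sB\sA}&=r^6\big(g(x_{\sA\sB})-x_{\sA\sB}\big)+r^5g(x_{\sB\sA})-r\,x_{\sB\sA}\le r^5,\\
r^4s_{\sB\sC}+s_{\sC\sB}&=r^5\big(g(x_{\sB\sC})-x_{\sB\sC}\big)+r^4g(x_{\sC\sB})-x_{\sC\sB}\le r^4.
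\end{align*}
Surpluses are nonnegative, so $s_{\sA\sB},s_{\sB\sA}\le r^5$, $s_{\sB\sC}\le1$ and $s_{\sC\sB}\le r^4$.

Let the four groups rewrite all contracts between consecutive groups of the cycle $\sA\to\sB\to\sC\to\sD\to\sA$. Each agent answers one query for every member of the next group and none for the previous group. All other contracts are kept. Put $t=g(1)\,r/\rho>3$. The terms of \eqref{eq:gain} for one agent of each group are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Group & $\sA$ & $\sB$ & $\sC$ & $\sD$\\
\midrule
New information, divided by $\rho$ & $tr^6$ & $tr^5$ & $tr^4$ & $tr^3$\\
New cost & $r^6$ & $r^5$ & $r^4$ & $r^3$\\
Surplus given up, at most & $r^5$ & $r^5+r^4$ & $r^4$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Every member gains strictly. The bounds hold for all acceptable outcomes and the deviation is integral, so the integer case follows too.
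\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for every bounded curve $g$ with $g'(0)<\infty$, the factor $\rho$ needed in the worst $\{g\}$-market with $N$ agents is $\Theta(N^{1/4})$.

\begin{remark}
The extension of ordered match in Section~6 of \citet{RJ} signs a contract only when both parties accept it, and is stated to find a core stable outcome. Take $r>3/g(1)$ and $N=2r^4+2$ above. Every acceptable integer outcome is then strictly worse for all agents than some other integer outcome, so no such procedure reaches the core. Yet all agents rank the datasets by quality, and payoffs are additive across partners. Ties in quality can be removed by multiplying the pairs $(a_i,m_i)$ in groups $\sC$ and $\sD$ by distinct factors close to $1$, which changes the estimates only slightly. The extension therefore needs hypotheses beyond a common ranking and the absence of complementarities. Their result for whole datasets is not affected.
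\end{remark}

\section{Extension to Partner-Specific Privacy Costs}\label{sec:ext}

\citet{RJ} let the cost of a query depend on who asks it. To include this, fix numbers $c_i(j)>0$ and redefine $\ell_i=\sum_{j\ne i}c_i(j)x_{ij}$. Lemmas~\ref{lem:fix} and~\ref{lem:lin} hold with the same proofs once $i$'s cost per query for $j$ is taken to be $m_ic_i(j)$. For power laws we obtain an exact threshold.

\begin{proposition}
Let $g_i(x)=a_ix^\alpha$ with $\alpha\in(0,1)$, and fix the costs $c_i(j)$. Suppose that every cycle $i_1,\dots,i_k,i_{k+1}=i_1$ satisfies
\begin{equation}\label{eq:asym}
\Bigg(\prod_{t=1}^k\frac{c_{i_{t+1}}(i_t)}{c_{i_t}(i_{t+1})}\Bigg)^{1/k}\le\alpha^{-(1-\alpha)/\alpha}.
\end{equation}
Then a stable outcome exists for all qualities and all $U_i,C_i$ as in Assumption~\ref{ass:util}. If some cycle violates \eqref{eq:asym}, then no linear market with these curves and costs has a stable outcome.
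\end{proposition}

\begin{proof}
Let $\gamma=\alpha/(1-\alpha)$, fix rates $m$, and put $P_{ij}=\lambda_jg_i(x^\lambda_{ij})$. The first-order condition gives
\[
P_{ij}=\alpha^\gamma(\lambda_ja_i)^{1+\gamma}\big(\lambda_im_ic_i(j)\big)^{-\gamma},\qquad
\lambda_im_ic_i(j)\,x^\lambda_{ij}=\alpha P_{ij}.
\]
So $\lambda_is_{ij}=P_{ji}-\alpha P_{ij}$. In the variables $w_i=\log(\lambda_i^{1+2\gamma}m_i^\gamma a_i^{-1-\gamma})$, the outcome $x^\lambda$ is acceptable exactly when
\[
w_j-w_i\le\log\frac1\alpha+\gamma\log\frac{c_i(j)}{c_j(i)}\qquad\text{for all } i\ne j.
\]
These difference constraints are solvable if and only if their right sides have a nonnegative sum around every cycle, which is \eqref{eq:asym}. If they are not solvable, Lemma~\ref{lem:lin}(a) excludes a stable outcome. If they are, fix a solution $w$. It determines $\lambda$, and hence a stable outcome of the linear market, continuously in $m$. Lemma~\ref{lem:fix} completes the proof.
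\end{proof}

For square-root curves, the geometric mean of the cost ratios around a cycle may thus be as large as $2$, and no larger.

\begin{remark}
Theorem~\ref{thm:upper} has no analogue for unrestricted partner-specific costs. Take three agents on a cycle with $g_i(x)=\sqrt x$, $m_i=1$, $c_i(i+1)=1$ and $c_{i+1}(i)=L$. An acceptable contract has $x_{i,i+1}\le L^{-2/3}$ and $x_{i+1,i}\le L^{-4/3}$, so its surpluses tend to $0$ as $L\to\infty$. If instead each agent answers $1/(4\rho^2)$ queries for its successor only, each earns $1/(4\rho^2)$ after the discount. So for every $\rho$, no outcome is $\rho$-stable once $L$ is large.
\end{remark}

\section{Conclusions}\label{sec:concl}

We studied the barter of divisible queries among agents who agree on what each dataset delivers and who have concave utilities and convex costs. Strong stability is guaranteed exactly for the classes of curves that satisfy \eqref{eq:crit}, and all of these are close to power laws with one exponent. For arbitrary curves, pairwise bargaining is $O(N^{1/4})$-stable. No rule achieves a better order for any bounded curve with finite initial slope. We leave open the complexity of computing these outcomes for nonlinear utilities, and the order of the best factor for intermediate cases such as a mixture of two exponents.

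\end{document}
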